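# Second-Order Optimal Monte-Carlo Planning in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately Monte-Carlo Tree Search (MCTS) can estimate the optimal root value of a stochastic tree from $n$ trajectories. A bias of order $n^{-1}$ has been announced for the Thompson sampling planners CATS and PATS. We give an anytime planner whose bias is exponentially small on every finite tree with bounded rewards. When optimal actions are unique and optimal values lie below the reward bound, its mean squared error is at most
$$\frac{\sigma^2}{n}+(2\Gamma+o(1))\frac{\log n}{n^2}.$$
The first term is the error of an oracle that simulates the optimal policy $n$ times. The constant $\Gamma$ is an explicit sum of ratios of variance to information. We prove a matching local minimax lower bound, including the constant $2\Gamma$. The factor 2 shows that Thompson sampling explores too little to reach this accuracy, whatever value backup it uses.

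## 1 Introduction

MCTS simulates trajectories from a root state and combines their rewards into an estimate of the optimal value. In a stochastic environment there are two sources of error. Returns are noisy even under the optimal policy, and some trajectories must be spent on finding that policy. This paper determines the exact asymptotic cost of each.

Our starting point is Theorems 5 and 6 of [1], which state that CATS and PATS satisfy $|\mathbb E[V^\star-\widehat V_n]|\le O(n^{-1})$ when optimal actions are unique. The proof there replaces a term $O(\log n/n)$ by $O(n^{-1})$, and we do not use it. A bound on the bias also leaves the size of the error open. We improve the bias and determine the optimal mean squared error to second order. This requires a different planner.

**Related work** Polynomial bonuses give root error $O(n^{-1/2})$ for average backups [24], power mean backups [8], and recent optimistic versions of CATS and PATS [25]. Chang [5] obtains bias $O(\log n/n)$ by running UCB1 over policies, and argues from [17] that averages of returns cannot do better.

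Exponential convergence is known for planners that explore heavily, such as BRUE [9] and Boltzmann search [21]. Exponentially small bias alone follows by selecting a policy on half of the data and evaluating it on the other half, as in the double estimator [13]. This doubles the variance. Our point is that such a bias is compatible with logarithmic exploration and the best possible risk.

At depth one, Zhang, Liu and Shi [26] prove central limit theorems and mean squared error asymptotics for the maximum mean under UCB sampling, and [20] treats fixed samples. Jiang and Li [16] give the first-order Cramér–Rao bound for a given policy on a tree. We know of no earlier determination of the optimal second-order term, even at depth one. It is a deficiency in the sense of Hodges and Lehmann [14].

We borrow several tools. The exploration rule follows Chernoff [6] and its descendants [12, 10]. The test combines the duality of Honda and Takemura [15] with a mixture martingale [7, 2]. The backup uses doubly robust scores [16], also used in MCTS by [18], and randomized debiasing [19, 22]. The lower bound combines the van Trees argument [11] with a change of measure [17, 4].

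**Outline and contribution** We make three contributions.

(i) Section 3 introduces Particle Certification for Tree Search (PCTS). Theorem 2 shows that its bias is exponentially small, with no uniqueness assumption.

(ii) Theorems 3 and 4 are the main results. They show that PCTS has the optimal two-term risk at every depth. The lower bound rests on an exact identity, Lemma 1, which turns small excess risk into a tail bound.

(iii) Theorem 1 shows that no value backup gives this accuracy to the action selection of PATS.

## 2 Setting

We consider the depth-$H$ search tree of a Markov decision process with $K\ge2$ actions. A V-node $s$ is a history of states and actions from the root $s_0$, and the V-nodes at depth $H$ are leaves. A Q-node is a pair $f=(s,a)$ with $s$ not a leaf. Let $D$ be the number of Q-nodes.

Each $f$ has a known finite set $\mathcal C_f$ of possible children, some of which may have probability zero. A bound on their number is enough, since each newly met child can be given a uniformly random unused label. Playing $f$ at depth $h$ returns a fresh draw $(r,s')$ from an unknown law $\nu_f$ on $[0,b_h]\times\mathcal C_f$. An *instance* is any collection $\nu=(\nu_f)$.

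Discounting is absorbed into the rewards, and the playout return is added to the last reward. The bounds $b_h>0$ are known and scaled to sum to 1. For $s$ at depth $h$, put $B(s)=\sum_{j\ge h}b_j$.

Let $\Pi$ be the set of deterministic policies. The return of $\pi$ from $s$ has mean $V^\pi(s)$ and variance $\sigma_\pi^2(s)$. The optimal values $V^\star,Q^\star$ are those written $\widetilde V,\widetilde Q$ in [1]. We omit the argument $s_0$, and add the instance as a subscript when needed. A policy is optimal if $V^\pi=V^\star$. Let $\Delta$ be the least positive value of $V^\star-V^\pi$, or 1 if there is none.

**Bias and risk** A planner runs $n$ trajectories from the root, chooses actions adaptively and possibly at random, and returns $\widehat V_n$. Its bias is $V^\star-\mathbb E\widehat V_n$, which [1] calls simple regret. Its risk is $\mathcal R_n(\nu)=\mathbb E_\nu(\widehat V_n-V^\star_\nu)^2$.

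**Definition 1.** Let $\mathcal T^\star$ be the set of non-leaf V-nodes that some optimal policy reaches with positive probability. The instance is *regular* if every $u\in\mathcal T^\star$ has a unique best action $a^\star(u)$ and satisfies $V^\star(u)<B(u)$.

The last condition can always be met by enlarging the reward bounds. For a regular instance, write $\sigma^2(u)$ for the variance of the optimal return from $u\in\mathcal T^\star$. Define the *excess risk* and the set of *exits* by
$$\mathcal E_n(\nu)=\mathcal R_n(\nu)-\sigma_\nu^2/n,\qquad \mathcal X=\{(u,a):u\in\mathcal T^\star,\ a\ne a^\star(u)\}.$$
Let $\mathcal N_\rho(\nu)$ consist of the instances $\nu'$ with $\exp(-\rho)\nu_f\le\nu'_f\le\exp(\rho)\nu_f$ for all $f$. They have the same reachable nodes as $\nu$. For regular $\nu$ we always take $\rho$ so small that they are all regular, have the same optimal policies, and have gap at least $\Delta/2$.

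**Information below a Q-node** Write $f\succeq e$ if $f$ is in the subtree of the Q-node $e$, including $f=e$. A *plan* is a randomized policy on this subtree. We record it by the products $y_f$ of its action probabilities along the path from $e$ to $f$. Plans form the polytope
$$Y_e=\Big\{y\ge0:\ y_e=1,\ \sum_a y_{(s,a)}=y_f\text{ for all }f\succeq e\text{ and non-leaf }s\in\mathcal C_f\Big\}.$$
Let $\omega_\nu(y)_f$ be the probability of visiting $f$ from $e$ under $y$. It is $y_f$ times a product of transition probabilities, so it is linear in $y$. For weights $\omega\ge0$, with $0\cdot\infty=0$, set
$$F_e(\nu,x,\omega)=\inf\Big\{\sum_{f\succeq e}\omega_f\,\mathrm{KL}(\nu_f\|\lambda_f):\ \lambda\text{ an instance},\ Q^\star_\lambda(e)\ge x\Big\}.$$
For regular $\nu$ and exits $e=(u,a)$, define
$$I_e(\nu)=\max_{y\in Y_e}F_e\big(\nu,V^\star(u),\omega_\nu(y)\big),\qquad \Gamma(\nu)=\sum_{e=(u,a)\in\mathcal X}\frac{\sigma^2(u)}{I_e(\nu)}.\tag{1}$$
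Lemma 3 shows that $0<I_e<\infty$.

## 3 Particle Certification in Tree Search

PCTS works in epochs. Let $k_0$ be the least positive integer such that $Dk^3+5k^2+14\le2^{k-1}$ for all $k\ge k_0$. Epoch $k\ge k_0$ consists of trajectories $2^k+1,\dots,2^{k+1}$ and has an *incumbent* policy $\pi_k$. The first $2^{k_0}$ trajectories follow an arbitrary $\pi_{k_0}$.

### 3.1 Particle distributions

A *probe* of $e=(u,a)$ follows the incumbent to $u$, plays $a$ instead of the incumbent's action, and continues with a plan. The probes of each $e$ are stored separately and kept across epochs. They give counts $N_f$ and empirical laws $\widehat\nu_f$ of the particles $(r,s')$, for $f\succeq e$. The evidence against $Q^\star(e)\ge x$ is
$$Z_e(x)=F_e(\widehat\nu,x,N).$$
It is nondecreasing in $x$.

We also keep a small *pilot* sample of trajectories with uniformly random actions. Its empirical instance is $\check\nu$. Unsampled nodes receive a fixed default law.

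### 3.2 Value Backup

Every trajectory $t$ receives a score $X_t$. In epoch $k$ there are three kinds.

- A *plain* trajectory follows $\pi_k$. Its score is its return. The first $2^{k_0}$ trajectories are plain.
- An *attempt* at $e=(u,a)$ follows $\pi_k$, except that on reaching $u$ it becomes a probe of $e$ with probability $1/k$. If it misses $u$, its score is its return. Otherwise let $G^-$ and $G^+$ be its returns before and from $u$. With a baseline $\bar v_u$ fixed beforehand, its score is
$$X_t=G^-+\bar v_u+\frac{\mathbf 1\{\text{no probe}\}}{1-1/k}\,(G^+-\bar v_u).$$
- An *auxiliary* trajectory may follow any policy. It is preceded by an extra plain trajectory, its *companion*, whose score it copies. Companions are never used in decisions.

For $n$ in epoch $k$, PCTS recommends $\pi_k$ and returns
$$\widehat V_n=\frac1n\Big(\sum_{t\le n}X_t+\sum_{j=k_0+1}^kS_j\Big)+A_k.\tag{2}$$
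The terms $S_j$ correct for changes of incumbent, and $A_k$ reduces the remaining bias. Both are defined in Algorithm 1, with $A_{k_0}=0$. For $n\le2^{k_0}$, PCTS returns the average score.

### 3.3 Action Selection

We use two subroutines.

$\mathsf{Diff}(\pi,\pi')$ returns 0 if $\pi=\pi'$. Otherwise it runs each policy once and returns the return of $\pi'$ minus that of $\pi$.

$\mathsf{Challenge}(\pi,m)$ runs $m$ fresh uniform trajectories, with returns $G_i$. For $\varpi\in\Pi$ it computes
$$\bar V^\varpi=\frac{K^H}{m}\sum_{i\le m}G_i\,\mathbf 1\{\text{trajectory }i\text{ agrees with }\varpi\}.$$
It returns $\pi$ if $\max_\varpi\bar V^\varpi-\bar V^\pi\le m^{-1/8}$, and a maximizer otherwise.

**Algorithm 1** (epoch $k$ of PCTS). Put $\beta_k=k\log4+\sqrt k$.

1. *Evaluate.* Run $k^2$ plain trajectories. For each non-leaf $u$ they visit, let $\bar v_u$ be their average return from $u$, and let $x_u=\bar v_u-k^{-1/4}$.
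2. *Check.* For each such $u$ and each $e=(u,a)$ with $a\ne\pi_k(u)$, choose $y\in\arg\max_{Y_e}F_e(\check\nu,x_u,\omega_{\check\nu}(y))$. While $Z_e(x_u)<\beta_k$, make attempts at $e$ with plan $y$, at most $k^3$ times. The check *passes* if all these $e$ end with $Z_e(x_u)\ge\beta_k$.
3. *Update.* If the check passes, set $\pi_{k+1}=\pi_k$. Otherwise set $\pi_{k+1}=\mathsf{Challenge}(\pi_k,k^2)$. Set $S_{k+1}=2^{k+1}\mathsf{Diff}(\pi_k,\pi_{k+1})$. If $k$ is a square, add one trajectory to the pilot.
4. *Audit.* Draw $U$ uniformly from $[0,1]$ and set $A_{k+1}=0$.
   - If $U\le k^{-4}$, let $\pi'=\mathsf{Challenge}(\pi_{k+1},k^2)$ and add $k^4\,\mathsf{Diff}(\pi_{k+1},\pi')$ to $A_{k+1}$.
   - If also $U\le4^{-k}$, let $\pi''=\mathsf{Challenge}(\pi',2^{k-2})$ and add $4^k\,\mathsf{Diff}(\pi',\pi'')$.
5. *Exploit.* Fill the rest of the epoch with plain trajectories.

The trajectories requested in Steps 3 and 4 are auxiliary. Counting companions, Steps 1–4 use at most $k^2+Dk^3+2(2k^2+2^{k-2}+7)\le2^k$ trajectories. Since $k_0\ge4$, we have $4^{-k}\le k^{-4}$. The maximizer in Step 2 exists and can be chosen measurably, by Lemma 3.

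## 4 Theoretical analysis

A planner that always outputs the same number is perfect on some instances. A lower bound must therefore ask for good behavior on all of them.

**Definition 2.** A planner, which may know $n$, has *order* $\kappa\in(0,2]$ if every regular $\nu$ has a $\rho>0$ with $\sup_{\mathcal N_\rho(\nu)}\mathcal E_n\le n^{-\kappa+o(1)}$.

For example, a planner whose risk is locally uniformly $O(1/n)$ has order 1.

### 4.1 Multi-armed bandit

For $H=1$ the exits are the suboptimal arms, and $I_a$ is the usual quantity $\mathcal K_{\inf}(\nu_a,V^\star)$. To second order, the optimal risk is that of an oracle with
$$n-2\log n\sum_{a\ne a^\star}\frac1{\mathcal K_{\inf}(\nu_a,V^\star)}$$
samples. The number lost is twice the exploration needed for optimal regret. Informally, choosing the wrong arm costs a constant in squared error, so this must have probability about $n^{-2}$.

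**Theorem 1.** *Let $H=1$, and let $N_a$ count the plays of arm $a$. Suppose that $\limsup_n\mathbb E_\nu N_a/\log n\le1/\mathcal K_{\inf}(\nu_a,V^\star_\nu)$ for every regular $\nu$ and every suboptimal $a$. Then, whatever the estimator $\widehat V_n$, the planner has no order $\kappa>1$.*

At depth one, PATS selects arms by Non-Parametric Thompson Sampling. Riou and Honda [23] prove that this rule satisfies the hypothesis for rewards in $[0,1]$.

### 4.2 Monte-Carlo Tree Search

We first state the identity behind the lower bounds. For an instance $\mu$, define the tilted instances
$$\mu_f^\theta(dr,s)\propto\exp(\theta_{f,0}\,r+\theta_{f,s})\,\mu_f(dr,s),$$
where all coordinates of $\theta$ lie in $[-\tau,\tau]$. Then $\mu^\theta\in\mathcal N_{4\tau}(\mu)$. Draw $\theta$ from the density $g(\theta)\propto\prod_i(\tau^2-\theta_i^2)^2$ and run the planner on $\mu^\theta$. Write $\overline{\mathbb P}_\mu,\overline{\mathbb E}_\mu$ for the joint law and expectation. In the lower bounds, $N_f$ counts all visits to $f$.

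**Lemma 1.** *Let $\mu$ be regular and $\tau$ small. There is a finite $J=J(\mu,\tau)$ with the following property. For every $n$ and every planner of finite risk, there is a random variable $T$ such that $\overline{\mathcal E}_n=\int\mathcal E_n(\mu^\theta)g(\theta)\,d\theta$ satisfies*
$$\overline{\mathcal E}_n=\frac1{n^2}\Big(\overline{\mathbb E}_\mu\sum_{e=(u,a)\in\mathcal X}\sigma^2_{\mu^\theta}(u)N_e-J\Big)+\overline{\mathbb E}_\mu\Big(\widehat V_n-V^\star_{\mu^\theta}-\frac Tn\Big)^2.\tag{3}$$
*Moreover, for every $z>0$,*
$$\overline{\mathbb P}_\mu\big(|\widehat V_n-V^\star_{\mu^\theta}|>3z\big)\le\frac{\overline{\mathcal E}_n+2J/n^2}{z^2}+2\exp(-nz^2/2).\tag{4}$$

Equation (3) charges for exploration, while (4) shows that small excess risk requires it. We now state the guarantees of PCTS and the matching bound.

**Theorem 2. (Convergence on every instance)** *For every instance, with ties allowed, PCTS satisfies the following.*

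*(i) If $n>\max\{2^{k_0+1},16(2/\Delta)^8\}$, then*
$$0\le V^\star-\mathbb E\widehat V_n\le2|\Pi|\exp\Big(-\frac{n\Delta^2}{768K^H}\Big).$$

*(ii) $\mathcal R_n\le\sigma_{\max}^2/n+O(\log^3n/n^2)$, where $\sigma^2_{\max}$ is the largest return variance of an optimal policy.*

*(iii) The recommended policy is optimal with probability $1-o(n^{-2})$.*

**Theorem 3. (Second-order risk of PCTS)** *For every regular $\nu$,*
$$\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \frac{n^2}{\log n}\sup_{\mathcal N_\rho(\nu)}\mathcal E_n\le2\Gamma(\nu).$$
*In expectation, only $O(\log n)$ trajectories contain a suboptimal action.*

**Theorem 4. (Lower bound)** *For every planner of order $\kappa$, every regular $\nu$ and every small $\rho>0$,*
$$\liminf_{n\to\infty}\ \frac{n^2}{\log n}\sup_{\mathcal N_\rho(\nu)}\mathcal E_n\ge\kappa\,\Gamma(\nu).$$

**Remark 1.** PCTS has order 2, so equality holds in Theorem 3. No planner of order 2 has a smaller constant near any regular instance. Any other planner has excess risk larger than that of PCTS by a power of $n$, infinitely often, near some regular instance.

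**Remark 2.** Theorem 2(i) is consistent with the $\log n/n$ barrier of [5], which concerns averages of returns. It is also consistent with the trade-off of [3], which concerns the recommended action.

Faster than exponential decay on all instances is impossible. Take one arm equal to $1/2$ and one Bernoulli$(q)$ arm. Then $\mathbb E\widehat V_n$ is a polynomial in $q$ of degree at most $n$. Suppose the $n$-th root of the absolute bias tends to 0 for all $q<1/2$. Egorov's theorem and the Remez inequality then give $\mathbb E\widehat V_n\to1/2$ on all of $[0,1]$, which is wrong for $q>1/2$.

## 5 Conclusion

On a regular stochastic tree, not knowing the optimal policy adds $(2\Gamma+o(1))\log n/n^2$ to the locally worst-case risk of the best planner. One anytime planner attains this on all regular instances, with exponentially small bias and logarithmic exploration. Whether a Thompson sampling rule with more exploration can attain the same constant remains open.

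## A Outline

Section B fixes notation and Section C proves supporting lemmas. Section D proves Theorems 2 and 3. Section E proves Lemma 1 and Theorems 4 and 1. Section F lists limitations.

## B Notations

Give $[0,b_h]\times\mathcal C_f$ the metric $|r-r'|+\mathbf 1\{s\ne s'\}$, and let $W_1$ be the Wasserstein distance. Under $\max_fW_1(\mu_f,\nu_f)$ the instances form a compact space. Values, return variances and $\omega_\nu(y)$ are continuous on it, and KL is jointly lower semicontinuous.

For fixed $\eta>0$, the empirical law of $i$ independent draws is within $\eta$ of the true law except with probability $C\exp(-ci)$, uniformly in that law. This follows from Hoeffding's inequality on a finite partition into small cells.

In Section D, the constants $c,C>0$ depend only on the tree and on lower bounds for $\Delta$ and for the positive transition probabilities. They are therefore uniform on $\mathcal N_\rho(\nu)$. From Lemma 8 on they may also depend on the center $\nu$ and on $\epsilon$.

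## C Supporting Lemmas

**Lemma 2.** *Let $e=(u,a)$, $x<B(u)$ and $\eta>0$. Let $\nu,\lambda$ be instances with $Q^\star_\lambda(e)\ge x$. There is an instance $\lambda'$ such that:*

- *$Q^\star_{\lambda'}(e)>x$;*
- *for $f\succeq e$, $\mathrm{KL}(\nu_f\|\lambda'_f)$ is finite and at most $\mathrm{KL}(\nu_f\|\lambda_f)+\eta$;*
- *in the subtree of $e$, best actions are unique and mean rewards are strictly below their bounds.*

*Proof.* Modify each $\lambda_f$, $f\succeq e$, in three steps.

First, with probability $t>0$ replace the reward by its upper bound, keeping the child. This changes $Q^\star(e)$ to $(1-t)Q^\star(e)+tB(u)>x$ and makes all mean rewards positive. Second, mix in $\nu_f$ with weight $t'>0$.

Third, with probability $t_f>0$ replace the reward by 0. The value $Q^\star(f)$ is strictly decreasing in $t_f$. Working upward from the leaves, we can therefore choose arbitrarily small $t_f$ that avoid all ties.

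If $t'$ and the $t_f$ are small, the inequality $Q^\star(e)>x$ survives. The final law dominates both $(1-t_f)t'\nu_f$ and $(1-t)(1-t')(1-t_f)\lambda_f$. This gives the bounds on KL when $t$ is small. ∎

**Lemma 3.** *For $e=(u,a)$, the function $F_e$ is finite and jointly continuous on $\{x<B(u)\}$. In $\omega$ it is concave, nondecreasing and positively homogeneous. For an exit of a regular instance, $0<I_e<\infty$.*

*Proof.* The instance with all rewards maximal is feasible. By Lemma 2, the infimum is finite and may be restricted to $\lambda$ with finite divergences. This gives the properties in $\omega$. Compactness and lower semicontinuity of KL show that the unrestricted infimum is attained and that $F_e$ is lower semicontinuous.

For upper semicontinuity, let $(\nu^j,x_j,\omega^j)\to(\nu,x,\omega)$. Let $\lambda$ be a minimizer at the limit, modified by Lemma 2. For each $f$, let $P_j$ be the Markov kernel of an optimal coupling of $\nu_f$ with $\nu^j_f$. Redefine $P_j$ as the identity on a $\nu_f$-null set that carries the singular part of $\lambda_f$.

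The mean displacement of a point under $P_j$ is bounded and tends to 0 in $\nu_f$-probability, hence also in $\lambda_f$-probability. So $\lambda_f^j=\lambda_fP_j$ tends to $\lambda_f$, and $\lambda^j$ is feasible for $x_j$ when $j$ is large. Data processing gives $\mathrm{KL}(\nu^j_f\|\lambda_f^j)\le\mathrm{KL}(\nu_f\|\lambda_f)$. Letting $j\to\infty$ and then $\eta\to0$ proves upper semicontinuity.

Finally, suppose $I_e=0$. A minimizer for the uniform plan then equals $\nu$ at every node reachable from $e$. This gives $Q^\star_\nu(e)\ge V^\star_\nu(u)$, which is false for an exit. ∎

**Lemma 4.** *For every instance and every $e$, the probability that $Z_e(Q^\star(e))\ge\beta$ at some time when $e$ has at most $m$ probes is at most $(m+1)^D\exp(-\beta)$.*

*Proof.* Let $d_f(r,s)=Q^\star(f)-r-V^\star(s)$, which has mean 0 under $\nu_f$. If $\int d_f\,d\lambda_f\le0$ for all $f\succeq e$, backward induction gives $Q^\star_\lambda(e)\ge Q^\star(e)$. We construct such a $\lambda$.

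Put $c_f=-\min d_f\ge0$. If $c_f=0$, then $d_f=0$ almost surely, and we set $L_f\equiv1$. Otherwise let $z_1,\dots,z_{N_f}$ be the particles at $f$ and set
$$L_f(\phi)=\prod_{i\le N_f}\big(1+\phi\,d_f(z_i)/c_f\big),\qquad\phi\in[0,1].$$
If $N_f=0$, take $\lambda_f=\nu_f$. If $N_f>0$ and $c_f=0$, take $\lambda_f=\widehat\nu_f$.

In the remaining case, let $\phi^\ast$ maximize $L_f$, and let $\ell$ be the derivative of $N_f^{-1}\log L_f$ at $\phi^\ast$. Optimality gives $\phi^\ast\ell\ge0$ and $(1-\phi^\ast)\ell\le0$. With $z_0$ a minimizer of $d_f$, put
$$\lambda_f=\frac{\widehat\nu_f}{1+\phi^\ast d_f/c_f}+\phi^\ast\ell\,\delta_{z_0}.$$
This measure has mass 1, and $\int d_f\,d\lambda_f=c_f(1-\phi^\ast)\ell\le0$. Also $N_f\mathrm{KL}(\widehat\nu_f\|\lambda_f)\le\log L_f(\phi^\ast)$. Hence
$$\exp Z_e(Q^\star(e))\le\prod_{f\succeq e}\max L_f.$$

The factors of $L_f$ are affine and nonnegative. So $L_f((1-t)\phi^\ast+tb)\ge(1-t)^{N_f}L_f(\phi^\ast)$ for $b\in\{0,1\}$ and $t\in[0,1]$. Integrating on both sides of $\phi^\ast$ gives $\int_0^1L_f\ge\max L_f/(N_f+1)$.

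As particles arrive one at a time, $\prod_f\int_0^1L_f$ is a nonnegative martingale started at 1. Ville's inequality completes the proof. ∎

**Lemma 5.** *Put $\varepsilon(m)=2|\Pi|\exp(-m\Delta^2/(48K^H))$.*

*(i) If $m\ge(2/\Delta)^8$, then for every $\pi$ the output of $\mathsf{Challenge}(\pi,m)$ is optimal except with probability $\varepsilon(m)$.*

*(ii) If $\pi$ is optimal, the output is $\pi$ except with probability $2|\Pi|\exp(-m^{3/4}/(12K^H))$.*

*Proof.* Each $\bar V^\varpi$ averages independent variables in $[0,K^H]$ with mean $V^\varpi$ and second moment at most $K^H$. For $z\le1$, Bernstein's inequality gives
$$\mathbb P\big(\max_\varpi|\bar V^\varpi-V^\varpi|\ge z\big)\le2|\Pi|\exp(-mz^2/(3K^H)).$$
If all errors are below $\Delta/4$, every maximizer is optimal, and a suboptimal $\pi$ trails it by more than $\Delta/2\ge m^{-1/8}$. This proves (i). For (ii), take $z=m^{-1/8}/2$. ∎

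## D Convergence of PCTS in Monte-Carlo Tree Search

Let $\mathcal G_k$ be the event that Step 1 of epoch $k$ visits every non-leaf $u$ reachable under $\pi_k$, and that $|\bar v_u-V^{\pi_k}(u)|\le k^{-1/4}$ at all of them. Each such $u$ receives at least $ck^2$ visits except with probability $C\exp(-ck^2)$. Given these visits, the returns from $u$ are independent. Hoeffding's inequality gives
$$\mathbb P(\mathcal G_k^c)\le C\exp(-ck^{3/2}).\tag{5}$$

**Lemma 6.** *Let $\delta_k=\mathbb P(\pi_k\text{ is not optimal})$. Then $\delta_k\le C4^{-k}\exp(-\sqrt k/2)$. Moreover,*
$$\sum_{j>k_0}4^j\,\mathbb P(\pi_j\ne\pi_{j-1})\le C,\qquad 4^k\,\mathbb EA_k^2\le C.$$

*Proof.* Suppose that $\pi_k$ is not optimal, $\mathcal G_k$ holds, and the check passes. At some $u$ reachable under $\pi_k$, the action $\pi_k(u)$ is not best. Let $a$ be a best action there and $e=(u,a)$. Then $e$ is checked, and
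$$Q^\star(e)=V^\star(u)\ge V^{\pi_k}(u)\ge x_u.$$
Hence $Z_e(Q^\star(e))\ge Z_e(x_u)\ge\beta_k$, and $e$ has at most $k^4$ probes. Lemma 4 bounds the probability of this. If the check fails, Lemma 5(i) applies instead. Together with (5),
$$\delta_{k+1}\le D(k^4+1)^D4^{-k}\exp(-\sqrt k)+C\exp(-ck^{3/2}),$$
which gives the first claim.

By Lemma 5(ii), $\mathbb P(\pi_{k+1}\ne\pi_k)\le\delta_k+C\exp(-ck^{3/2})$. This gives the second claim.

For the third, define $\pi',\pi''$ and both differences as if the whole audit were always run, independently of $U$. Then
$$\mathbb EA_{k+1}^2\le2k^4\,\mathbb P(\pi'\ne\pi_{k+1})+2\cdot4^k\,\mathbb P(\pi''\ne\pi').$$
By Lemma 5, the two probabilities are at most $\delta_{k+1}+C\exp(-ck^{3/2})$ and $C\exp(-ck^2)$. ∎

Define the *cost* of a probe made at $u$ in epoch $j$ as
$$\frac j{j-1}\Big(\sigma^2_{\pi_j}(u)+\big(\bar v_u-V^{\pi_j}(u)\big)^2\Big).$$
It is at most 2. Let $\mathrm{Cost}_k$ be the total cost of the probes in epochs up to $k$. Let $\mathrm{Aux}_k$ be the number of auxiliary trajectories in those epochs.

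**Lemma 7.** *Let $n$ be in epoch $k$ and satisfy the condition of Theorem 2(i). Then $0\le V^\star-\mathbb E\widehat V_n\le\varepsilon(n/16)$, and*
$$n^2\mathcal R_n\le n\sigma_{\max}^2+\mathbb E\,\mathrm{Cost}_k+\tfrac12\mathbb E\,\mathrm{Aux}_k+C.$$

*Proof.* Consider first an attempt at $(u,a)$ in epoch $j$. Let $G$ be the return it would have if it never left $\pi_j$, and let $G^+$ be the part of that return from $u$. Let $\chi$ be the independent indicator of not probing. The score equals
$$G+\mathbf 1\{u\text{ is reached}\}\Big(\frac{\chi}{1-1/j}-1\Big)(G^+-\bar v_u).$$
The middle factor has mean 0 and variance $1/(j-1)$. Given the past, the score therefore has mean $V^{\pi_j}$. Its variance is $\sigma^2_{\pi_j}$ plus the probability of a probe times the cost of that probe.

Let $\pi(t)$ be the incumbent at time $t$. Summation by parts gives
$$\sum_{t\le n}V^{\pi(t)}+\sum_{j=k_0+1}^k2^j(V^{\pi_j}-V^{\pi_{j-1}})=nV^{\pi_k}.\tag{6}$$

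Let $\bar A_k$ be the mean of $A_k$ given everything before the audit of epoch $k-1$. The audit's weights are the inverses of its probabilities. So $V^{\pi_k}+\bar A_k$ is the conditional mean of $V^{\pi''}$, with $\pi''$ defined as in Lemma 6. The challenge producing $\pi''$ uses $2^{k-3}\ge n/16$ trajectories. By Lemma 5(i),
$$\zeta:=V^\star-V^{\pi_k}-\bar A_k\in[0,\varepsilon(n/16)]\quad\text{almost surely}.$$

For a non-auxiliary $t\le n$, let $c_t\in\{1,2\}$ be the number of times its score appears in (2). Then $\sum c_t=n$. By (6), $n(\widehat V_n-V^\star)=M-n\zeta$, where
$$M=\sum_tc_t\big(X_t-V^{\pi(t)}\big)+\sum_{j=k_0+1}^k\big(S_j-2^j(V^{\pi_j}-V^{\pi_{j-1}})\big)+n(A_k-\bar A_k).$$

Run epoch $k$ to its end. Reveal the randomness in chronological order, with two changes. Each audit is revealed in one step, and the companions of an epoch are revealed after the rest of its Steps 3 and 4. This is legitimate because companions affect no decision.

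In this order, the index $t$ and the weight $c_t$ are known before the corresponding score is revealed. Every term of $M$ is then a bounded martingale difference. Hence $\mathbb EM=0$, which proves the bound on the bias.

The terms are also orthogonal. We have $c_t^2\le c_t+2\cdot\mathbf 1\{t\text{ is a companion}\}$, and return variances are at most $1/4$. Therefore
$$\mathbb EM^2\le\mathbb E\sum_{t\le n}\sigma^2_{\pi(t)}+\mathbb E\,\mathrm{Cost}_k+\tfrac12\mathbb E\,\mathrm{Aux}_k+\sum_j4^j\,\mathbb P(\pi_j\ne\pi_{j-1})+n^2\mathbb EA_k^2.$$
The first term is at most $n\sigma^2_{\max}+2^{k_0}+\sum_j2^j\delta_j$. Lemma 6 bounds this last sum, and the last two terms of the display, by $C$. In particular $\mathbb EM^2\le Cn$. The exponentially small term $n\zeta$ therefore changes the second moment by at most $C$. ∎

**Proof of Theorem 2.** Part (i) is in Lemma 7. In epoch $j$, the expected number of probes is at most $Dj^2$. The expected number of auxiliary trajectories in the audit is at most
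$$j^{-4}(j^2+2)+4^{-j}(2^{j-2}+2)\le Cj^{-2}.\tag{7}$$
Step 3 adds at most $j^2+3$. So $\mathbb E\,\mathrm{Cost}_k+\mathbb E\,\mathrm{Aux}_k\le Ck^3$, and Lemma 7 gives (ii). Part (iii) follows from Lemma 6. ∎

For regular instances we need a sharp count of the probes.

**Lemma 8.** *Let $\nu$ be regular and $0<\epsilon<\min_eI_e(\nu)$. There is $\rho>0$ such that, under every $\nu'\in\mathcal N_\rho(\nu)$, the following hold together with probability at least $1-C\exp(-ck^{1/10})$.*

*(a) In every epoch $j\in[k^{1/5},k]$, the incumbent is optimal and $\mathcal G_j$ holds.*

*(b) By the end of epoch $k$, each exit $e$ has at most $m_e=\lceil\beta_k/(I_e(\nu)-\epsilon)\rceil$ probes.*

*(c) The check of epoch $k$ passes.*

*Proof.* We may assume that $k$ is large. Call the epochs in $[k^{1/5},k]$ *late*. Part (a) follows from Lemma 6 and (5). On (a), the nodes checked in late epochs are exactly the exits.

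Fix an exit $e=(u,a)$. Write $I=I_e(\nu)$, $v=V_\nu^\star(u)$ and $m=m_e$. By Lemma 3, the set
$$Y^\epsilon=\{y\in Y_e:F_e(\nu,v,\omega_\nu(y))\ge I-\epsilon/2\}$$
is convex. By uniform continuity on compact sets, there is $\eta\in(0,B(u)-v)$ with the following property. Whenever $\mu$ is within $\eta$ of $\nu$ and $|x-v|\le\eta$:

- (P1) every maximizer of $y\mapsto F_e(\mu,x,\omega_\mu(y))$ lies in $Y^\epsilon$;
- (P2) $F_e(\mu,x,\omega)\ge I-\epsilon$ if $\omega\ge0$ and $\|\omega-\omega_\nu(y)\|_\infty\le\eta$ for some $y\in Y^\epsilon$.

Choose $\rho$ so that $\nu'$, $V^\star_{\nu'}(u)$ and all $\omega_{\nu'}(y)$ are within $\eta/8$ of their counterparts for $\nu$. On (a), we then have $|x_u-v|\le\eta$ in all late epochs.

*The plans are good.* In epoch $j$ the pilot has $\sqrt j-O(1)$ independent uniform trajectories. Except with probability $C\exp(-ck^{1/10})$, in every late epoch it has sampled every reachable $f$ and satisfies $W_1(\check\nu_f,\nu_f)\le\eta$ there. Unreachable nodes then have weight zero, so replacing their laws by $\nu_f$ does not change the objective in Step 2. By (P1), all late plans for $e$ lie in $Y^\epsilon$.

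*The data are typical.* If $e$ receives fewer than $m$ probes by the end of epoch $k$, extend the sequence by fictitious ones with a fixed plan. Let $\bar y$ be the average plan of the first $m$ probes, and let $N,\widehat\nu$ be their counts and empirical laws. Except with probability $C\exp(-cm)$,
$$\|N/m-\omega_{\nu'}(\bar y)\|_\infty\le\eta/8,\qquad W_1(\widehat\nu_f,\nu_f)\le\eta\ \text{ whenever }N_f\ge\eta m/2.$$
The first bound is Azuma's inequality. For the second, the successive particles at $f$ are independent draws from $\nu'_f$, and we take a union bound over the value of $N_f$.

*Then $m$ probes suffice.* Work on all these events, and suppose that the $m$-th probe really occurs by the end of epoch $k$. At most $k^{4/5}$ probes of $e$ precede the late epochs, while $m$ is of order $k$. So the $m$-th probe is late. By convexity, $\bar y$ is within $k^{4/5}/m\le\eta/8$ of $Y^\epsilon$.

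Put $(\omega_f,\mu_f)=(N_f/m,\widehat\nu_f)$ if $N_f\ge\eta m/2$, and $(\omega_f,\mu_f)=(0,\nu_f)$ otherwise. Then $\omega$ is within $\eta/2+3\eta/8$ of $\omega_\nu(Y^\epsilon)$. For $|x-v|\le\eta$, (P2) gives
$$Z_e(x)\ge mF_e(\widehat\nu,x,\omega)=mF_e(\mu,x,\omega)\ge m(I-\epsilon)\ge\beta_k.$$
Since $\beta_j$ is increasing, $e$ receives no further probe up to epoch $k$, and it passes in epoch $k$. This proves (b).

If $e$ fails in epoch $k$, its $k^3$ attempts must therefore have produced fewer than $m=O(k)$ probes. Each attempt is a probe with conditional probability at least $c/k$. This failure has probability at most $C\exp(-ck^2)$, which proves (c). ∎

**Proof of Theorem 3.** Fix $\epsilon$ and take $\rho$ from Lemma 8. Shrink it so that $\sigma^2_{\nu'}(u)\le\sigma_\nu^2(u)+\epsilon/2$ on $\mathcal T^\star$. All bounds below are uniform over $\nu'\in\mathcal N_\rho(\nu)$.

Probes before the late epochs cost at most $2Dk^{4/5}$ in total. On the event of Lemma 8, every late probe is at an exit $(u,a)$ and costs at most $\sigma_\nu^2(u)+\epsilon$ for large $k$. Off that event, the total cost is at most $2Dk^4$. Hence
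$$\mathbb E\,\mathrm{Cost}_k\le\beta_k\sum_{e=(u,a)\in\mathcal X}\frac{\sigma_\nu^2(u)+\epsilon}{I_e(\nu)-\epsilon}+o(k).$$
By Lemma 8(c) and (7),
$$\mathbb E\,\mathrm{Aux}_k\le\sqrt k+C\sum_j\big(j^2\exp(-cj^{1/10})+j^{-2}\big)=o(k).$$
For $n$ in epoch $k$ we have $\beta_k=(2+o(1))\log n$, and $\sigma^2_{\max}=\sigma_{\nu'}^2$. Apply Lemma 7 and let $\epsilon\to0$.

A trajectory with a suboptimal action is a probe, is auxiliary, or has a suboptimal incumbent. The same estimates and Lemma 6 bound the three expected counts by $O(k)$, $o(k)$ and $O(1)$. ∎

## E Lower bounds

**Proof of Lemma 1.** All $\mu^\theta$ share an optimal policy $\pi^\star$. Write $V_\theta(s)$ and $\sigma_\theta^2(s)$ for the mean and variance of its return from $s$. These are smooth in $\theta$. Put $\psi(\theta)=V_\theta(s_0)=V^\star_{\mu^\theta}$.

Define a smooth vector field $w(\theta)$ as follows. For $f=(u,a^\star(u))$ with $u\in\mathcal T^\star$, let $w_{f,0}=1$ and $w_{f,s}=V_\theta(s)$. All other coordinates are 0. At such an $f$,
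$$w\cdot\nabla_\theta\log\frac{d\mu_f^\theta}{d\mu_f}(r,s)=r+V_\theta(s)-V_\theta(u).$$

Let $p_\theta$ be the likelihood ratio, against $\theta=0$, of the whole record including the planner's randomness. For fixed $n$ it is smooth, bounded and bounded away from 0, with bounded derivatives. Let $u_t$ be the node at which trajectory $t$ takes an exit, or its leaf if it takes none. The last display telescopes along each trajectory:
$$w\cdot\nabla\log p_\theta=\sum_{t\le n}\xi_t,\qquad\xi_t=(\text{reward before }u_t)+V_\theta(u_t)-\psi(\theta).$$

Complete trajectory $t$ from $u_t$ by a fictitious run of $\pi^\star$. Given the earlier trajectories, the completed return has the law of the return of $\pi^\star$. It equals $\psi+\xi_t$ plus a conditionally centered term of variance $\sigma_\theta^2(u_t)$. Thus the $\xi_t$ are martingale differences with $|\xi_t|\le1$, and
$$\mathbb E_{\mu^\theta}\Big(\sum_t\xi_t\Big)^2=n\sigma_\theta^2-\sum_{e=(u,a)\in\mathcal X}\sigma_\theta^2(u)\,\mathbb E_{\mu^\theta}N_e.\tag{8}$$
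For a single trajectory of $\pi^\star$ with return $G$, the same formula for the score gives $w\cdot\nabla\psi=\mathbb E[G(G-\psi)]=\sigma_\theta^2$.

Now set
$$T=\frac{\operatorname{div}(gp_\theta w)}{gp_\theta}=\sum_t\xi_t+\frac{\operatorname{div}(gw)}g,\qquad J=\int\frac{(\operatorname{div}(gw))^2}{g}\,d\theta.$$
The constant $J$ is finite because $|\nabla g|^2/g$ is bounded. Put $\bar\sigma^2=\int\sigma_\theta^2\,g$. Since $g$ vanishes on the boundary, integration by parts in $\theta$ gives
$$\overline{\mathbb E}_\mu[(\widehat V_n-\psi)T]=\int(w\cdot\nabla\psi)\,g=\bar\sigma^2.$$
The sum $\sum_t\xi_t$ is centered given $\theta$. By (8),
$$\overline{\mathbb E}_\mu T^2=n\bar\sigma^2-\overline{\mathbb E}_\mu\sum_{e=(u,a)\in\mathcal X}\sigma_\theta^2(u)N_e+J.$$
Expanding $\overline{\mathbb E}_\mu(\widehat V_n-\psi-T/n)^2$ now gives (3).

For (4), write
$$\widehat V_n-\psi=\Big(\widehat V_n-\psi-\frac Tn\Big)+\frac{\operatorname{div}(gw)}{ng}+\frac1n\sum_t\xi_t.$$
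By (3), the first term has second moment at most $\overline{\mathcal E}_n+J/n^2$. The second has second moment $J/n^2$. Apply Markov's inequality to their squares and Azuma's inequality to the third term. ∎

**Proof of Theorem 4.** Fix $\epsilon>0$.

*Finitely many alternatives suffice.* Let $e=(u,a)$ be an exit and $y\in Y_e$. By (1) and Lemma 2, there is $\lambda$ with the properties listed in that lemma, for $x=V^\star_\nu(u)$, such that
$$\sum_{f\succeq e}\omega_\nu(y)_f\,\mathrm{KL}(\nu_f\|\lambda_f)<I_e(\nu)+\epsilon.\tag{9}$$
Set $\lambda=\nu$ outside the subtree of $e$.

Under $\lambda$, the action $a$ is the unique best action at $u$. At each ancestor of $u$, the value of the best action increases strictly and the other action values do not change. These ancestors still satisfy $V^\star_\lambda<B$, because $u$ does and is reached with positive probability. So $\lambda$ is regular and $V^\star_\lambda>V_\nu^\star$.

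The left side of (9) is finite and linear in $y$. By compactness, there is a finite set $\Lambda_e$ of such instances that contains a solution of (9) for every $y\in Y_e$.

*Choice of the prior.* Choose $z>0$ with $V_\lambda^\star-V_\nu^\star\ge10z$ for all $\lambda\in\bigcup_e\Lambda_e$. Take $\tau\le\rho/4$ so small that the following hold for all $\theta$.

- Lemma 1 and the bound of Definition 2 apply to the tilts of $\nu$ and of each $\lambda$.
- Tilting changes each of their optimal root values by at most $z$.
- $\sigma^2_{\nu^\theta}(u)\ge\sigma_\nu^2(u)-\epsilon$ on $\mathcal T^\star$.
- Replacing $(\nu,\lambda)$ by $(\nu^\theta,\lambda^\theta)$ increases the left side of (9) by at most $\epsilon$, for every $y$.

The last condition is possible because $\log(d\nu_f/d\lambda_f)$ is $\nu_f$-integrable and the tilting densities tend uniformly to 1.

*Change of measure.* Let $\mathcal A=\{\widehat V_n\le V_\nu^\star+5z\}$ and $\lambda\in\Lambda_e$. Since $\kappa\le2$, (4) gives
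$$\overline{\mathbb P}_\nu(\mathcal A)\to1,\qquad\overline{\mathbb P}_\lambda(\mathcal A)\le n^{-\kappa+o(1)}.\tag{10}$$
The inequality $\mathrm{KL}(P\|P')\ge P(\mathcal A)\log(1/P'(\mathcal A))-\log2$ yields
$$\mathrm{KL}(\overline{\mathbb P}_\nu\|\overline{\mathbb P}_\lambda)\ge(\kappa-o(1))\log n.$$

The two laws use the same prior, and $\nu^\theta=\lambda^\theta$ outside the subtree of $e$. By the chain rule,
$$\mathrm{KL}(\overline{\mathbb P}_\nu\|\overline{\mathbb P}_\lambda)=\int\sum_{f\succeq e}\mathbb E_{\nu^\theta}[N_f]\,\mathrm{KL}(\nu^\theta_f\|\lambda_f^\theta)\,g(\theta)\,d\theta.$$
Let $y^\theta$ be the plan that plays $a'$ at $s$ with probability proportional to $\mathbb E_{\nu^\theta}N_{(s,a')}$, or uniformly if these all vanish. Induction down the tree gives $\mathbb E_{\nu^\theta}N_f=\mathbb E_{\nu^\theta}[N_e]\,\omega_{\nu^\theta}(y^\theta)_f$.

Let $\bar y\in Y_e$ be the average of $y^\theta$ with weights proportional to $g(\theta)\mathbb E_{\nu^\theta}N_e$. It does not depend on $\lambda$. Choose $\lambda\in\Lambda_e$ satisfying (9) at $\bar y$. By linearity in $y$,
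$$(\kappa-o(1))\log n\le\big(I_e(\nu)+2\epsilon\big)\,\overline{\mathbb E}_\nu N_e.$$
The choice of $\lambda$ may depend on $n$, but the $o(1)$ is uniform because $\Lambda_e$ is finite.

*Conclusion.* Insert this bound in (3) and drop the square:
$$\liminf_n\frac{n^2}{\log n}\sup_{\mathcal N_\rho(\nu)}\mathcal E_n\ge\kappa\sum_{e=(u,a)\in\mathcal X}\frac{(\sigma_\nu^2(u)-\epsilon)_+}{I_e(\nu)+2\epsilon}.$$
Let $\epsilon\to0$. ∎

**Proof of Theorem 1.** Suppose the planner has order $\kappa>1$. Apply the preceding construction to any regular $\nu$ and any exit $e$. There is only one plan, so one alternative $\lambda$ suffices.

By (10) and Markov's inequality, the set of $\theta$ with
$$\mathbb P_{\nu^\theta}(\mathcal A)\ge1-\epsilon\quad\text{and}\quad\mathbb P_{\lambda^\theta}(\mathcal A)\le n^{-\kappa+\epsilon}$$
has prior probability tending to 1. Some $\theta$ therefore lies in this set for infinitely many $n$. The change of measure from $\nu^\theta$ to $\lambda^\theta$ gives
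$$\limsup_n\frac{\mathbb E_{\nu^\theta}N_e}{\log n}\ge\frac{(1-\epsilon)(\kappa-\epsilon)}{I_e(\nu)+2\epsilon}.$$
By Lemma 3, the right side exceeds $1/I_e(\nu^\theta)$ when $\epsilon$ and $\tau$ are small. This contradicts the hypothesis at the regular instance $\nu^\theta$. ∎

## F Limitations

**Dependence on the instance:** As in [1], the guarantees are problem-dependent. The remainder terms are not uniform as gaps or transition probabilities tend to zero, and the second-order regime may begin only at very large $n$. We have not optimized the exponent in Theorem 2(i). With ties, we do not determine the second-order term.

**Sampling model:** The target is the optimal value of the depth-$H$ tree, and all trajectories start at the root. The planner needs the reward bounds and a bound on the number of successors.

**Computation and range:** PCTS solves optimization problems over subtrees, although only polylogarithmically many in $n$. We claim no computational advantage over CATS or PATS and report no experiments. The audit gives large weights to rare events, so $\widehat V_n$ can leave $[0,1]$. These events are included in all the risk bounds.
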